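# Ground states of the regularized integer perceptron: a load-dependent exponent, and lattice hardness for polynomially large weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem addressed by Max-Sum learning algorithms: storing patterns in a perceptron with discrete weights while maximizing a concave prior. We take $N$ integer weights and $\alpha N$ uniformly random $\pm1$ patterns and labels, with $0<\alpha<2$. A pattern is stored when its stability is non-negative. The prior is an $l_2$ term centred on Gaussian fields of size $Q$, with $1\le Q\le N^{O(1)}$. We prove that the ground-state energy per synapse exceeds that of continuous weights by $\min\{Q^{2\alpha/(2+\alpha)},N^{\alpha/(2-\alpha)}\}$, up to constants and an arbitrarily small error in the exponent. Rounding achieves an excess $O(Q)$ in polynomial time. Achieving $QN^{-1/2-\delta}$, for any $\delta>0$, is as hard as approximating worst-case lattice problems within polynomial factors. So is finding the ground state, at every such load, once $Q\ge N^\beta$ with $\beta>(2+\alpha)/(4-2\alpha)$. For large fixed $Q$, algorithms that are stable under small changes of the fields cannot go below order $Q/\log Q$.

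**Contents.** I. Introduction. II. The network model. III. The ground state. IV. Algorithmic results. V. Conclusions. Appendix.

## I. Introduction

Supervised training of a single-layer network asks for synaptic weights that reproduce a list of input-output associations. Many weight vectors usually do so, and a prior, or regularization term, selects one of them. With real weights and a concave prior this is a convex problem. For random associations it has non-trivial solutions up to a load of $\alpha=2$ patterns per synapse [1].

With discrete weights, learning is NP-hard in the worst case [2]. Random instances look much more benign. Their capacity approaches the continuous one as the number of synaptic states grows [3–5], and message passing finds solutions at loads close to capacity [6]. Baldassi and Braunstein [7] turned from finding a solution to finding the best one. They showed that the Max-Sum equations for integer weights with any concave prior can be updated exactly and efficiently. They observed that results improve as the reinforcement rate is lowered, but had no theoretical guarantee. Two questions remain. How close is the best discrete network to the best continuous one? Can Max-Sum, or any efficient algorithm, find it on random instances?

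Most hardness results for random perceptrons concern restricted classes, such as stable, Lipschitz or online algorithms [8–10]. Vafa and Vaikuntanathan [11] obtained hardness for all efficient algorithms from worst-case lattice assumptions. Their result is for the *symmetric* binary perceptron, in which every stability is required to be tiny, at vanishing load. They asked about constant load and about the ordinary, one-sided perceptron. The work closest to ours is that of Bogdanov, Rosen, Vafa and Vaikuntanathan [12]. For the symmetric problem with Gaussian patterns and integer weights, they exhibit a gap between existence and search and prove lattice hardness. Existence and freezing in symmetric random integer programs are studied in [13]. On the optimization side, the bounds of [14,15] on integrality gaps of random binary programs require far fewer constraints than variables.

In this paper we treat both questions for the ordinary perceptron with $\pm1$ patterns, at every load $0<\alpha<2$. The prior is an $l_2$ term with random external fields, which make the weights of typical size $Q$. For large fixed $Q$, the relative cost of discreteness is $Q^{-4/(2+\alpha)+o(1)}$, so its exponent varies continuously with the load (Theorem 1). Rounding the continuous optimum gives $O(Q^{-1})$ (Theorem 2). When $Q$ exceeds an explicit power of $N$, finding the ground state of a random instance is as hard as worst-case lattice problems (Theorem 3). For large fixed $Q$, stable algorithms cannot improve on the rounding bound by more than a logarithmic factor (Theorem 4). These results concern synapses with many states, and the questions of [11] for binary weights remain open.

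The proofs have two main ingredients. The first is a way of sampling a random instance together with the constraints that are active at its continuous optimum. It lets us condition on those constraints, and also hide a lattice problem among them. The second is a smoothing estimate for the integer points near the kernel of a random sign matrix of proportional shape. Earlier estimates for such kernels [16,17] assume discrete Gaussian entries, and a number of columns exceeding the number of rows by a logarithmic factor.

Section II defines the model. Section III determines the ground-state energy, and Section IV contains the algorithm and the two hardness results. The lattice estimates are proved in the Appendix.

## II. The network model

Fix $0<\alpha<2$ and let $M=\lfloor\alpha N\rfloor$. The patterns $\xi^\mu\in\{-1,1\}^N$ and the desired outputs $\sigma^\mu\in\{-1,1\}$, for $\mu=1,\dots,M$, are independent and uniform. Let $X$ be the matrix with rows $x^\mu=\sigma^\mu\xi^\mu$. The *stability* of pattern $\mu$ is $x^\mu\cdot W$. A *solution* is a vector $W\in\mathbb Z^N$ with $XW\ge0$. Thus zero stability counts as stored, as in the Max-Sum update of [7].

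Each synapse has the concave prior
$$\Gamma_i(W_i)=-W_i^2+2\gamma_iW_i ,$$
where the fields $\gamma_i$ are independent $\mathcal N(0,Q^2)$ variables, independent of the patterns and labels. Maximizing $\sum_i\Gamma_i$ is the same as minimizing the energy $|W-\gamma|^2$, where $|\cdot|$ is the Euclidean norm. Let $w^*$ minimize this energy over the real cone $\{w:Xw\ge0\}$. The *excess* of a solution is
$$G(W)=\frac1N\left(|W-\gamma|^2-|w^*-\gamma|^2\right).\tag{1}$$
A *ground state* is a solution of least excess, and $G_*$ denotes that excess. The energy per synapse of $w^*$ is of order $Q^2$, so $G_*/Q^2$ measures the relative cost of discreteness.

Throughout, $Q=Q(N)$ is any sequence with $1\le Q\le N^B$, for a fixed $B$. The abbreviation "whp" means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may change from line to line. They may depend on $\alpha$, $B$ and fixed small parameters, but never on $N$ or $Q$.

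Comparison with $W=0$ shows that a ground state has $|W|\le2|\gamma|$, which is whp at most $4Q\sqrt N$. The weights can therefore be restricted to $O(Q\sqrt N)$ states without changing it. The problem is then of the form treated in [7], and a Max-Sum sweep takes polynomial time.

## III. The ground state

**Theorem 1.** *Let $g=\min\{Q^{2\alpha/(2+\alpha)},\,N^{\alpha/(2-\alpha)}\}$. For every $\varepsilon>0$ there are $c,C>0$ such that, for $1\le Q\le N^B$, whp*
$$c\,g\le G_*\le C\,g^{1+\varepsilon}.$$

The exponent has a simple origin. About $\alpha N/2$ constraints are active at $w^*$, and each charges about $Q/\sqrt N$ per unit of stability. Suppose each weight may move by about $L$ from $w^*$. A volume count suggests that the active stabilities can then be brought down to
$$s=\sqrt N\,L^{-(2-\alpha)/\alpha}.$$
The excess is about $L^2+Qs/\sqrt N$, and optimizing over $L$ gives the first term in $g$. Once $s$ reaches $1$, the stabilities can be made exactly zero, which gives the second. The rest of this section makes the argument rigorous.

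### A. The continuous problem

The following procedure chooses the active constraints before the labels. It rests on the sign symmetry behind the counting formulas of Cover and Efron [1,18].

1. Draw $\xi$, $\gamma$ and a uniformly random subset $A\subseteq\{1,\dots,M\}$, independently. Let $I$ be the complement of $A$, and $m=|A|$.
2. Let $Y$ be the matrix with rows $\xi^\mu$, $\mu\in A$, and let $P$ be the orthogonal projector onto $\ker Y$. Put $w=P\gamma$ and write $w-\gamma=Y^{\mathsf T}\ell$.
3. Put $\sigma^\mu=\operatorname{sign}\ell_\mu$ for $\mu\in A$, and $\sigma^\mu=\operatorname{sign}(\xi^\mu\cdot w)$ for $\mu\in I$.

**Lemma 1.** *The law of the resulting $(\xi,\sigma,\gamma)$ is at total variation distance $o(1)$ from that of Section II. Whp $w=w^*$ and $A=\{\mu:x^\mu\cdot w^*=0\}$.*

*Proof.* Call $A$ regular if the rows of $Y$ are linearly independent and all the numbers whose signs are taken in step 3 are non-zero. Whp $m=\alpha N/2+O(N^{2/3})$. A subspace of dimension $m$ contains at most $2^m$ sign vectors. So, except with probability $M2^{m-N}$, no $\xi^\mu$ lies in the span of the rows indexed by $A\setminus\{\mu\}$. In that case $A$ is regular for almost every $\gamma$.

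For regular $A$, put $\lambda_\mu=|\ell_\mu|$. Then $X_Aw=0$, $X_Iw>0$ and $w-\gamma=X_A^{\mathsf T}\lambda$ with $\lambda>0$. These are the optimality conditions, so $w=w^*$, and $A$ is determined by $(\xi,\sigma,\gamma)$.

Given $(\xi,\gamma)$, distinct regular sets therefore produce distinct label vectors, each with probability $2^{-M}$. The law of the output restricted to the regular event is thus dominated by the law of Section II. The distance between the two laws is at most the probability that $A$ is not regular. ∎

From now on we use this procedure and condition on $A$, with $m=\alpha N/2+O(N^{2/3})$. The matrix $Y$, the inactive patterns and $\gamma$ are independent. Expanding (1) gives the analogue of the gap formula of [14]:
$$N\,G(W)=|W-w^*|^2+2\sum_{\mu\in A}\lambda_\mu\,x^\mu\cdot W .\tag{2}$$
For a solution, every term on the right is non-negative.

We collect some standard estimates. A random sign matrix whose sides are of order $N$, and differ by at least $cN$, has all its singular values between $c\sqrt N$ and $C\sqrt N$ with probability $1-e^{-cN}$ [19]. The upper bound needs no condition on the difference. So whp
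$$c\sqrt N|\theta|\le|Y^{\mathsf T}\theta|\le C\sqrt N|\theta|\quad\text{for all }\theta,\qquad \|X\|_{\rm op}\le C\sqrt N.\tag{3}$$
By a union bound, the lower bound survives the deletion of any $\kappa N$ columns of $Y$, for a small constant $\kappa$. Suppose $k$ has at most $\kappa N$ non-zero entries and $Pk=k-Y^{\mathsf T}\theta$. Looking outside the support of $k$ gives $|Pk|\ge c\sqrt N|\theta|$. Hence
$$|k|\le C|Pk|\quad\text{whenever $k$ has at most $\kappa N$ non-zero entries.}\tag{4}$$

Given $Y$, the vector $w^*=P\gamma$ is an isotropic Gaussian on $\ker Y$, independent of $\ell$. So whp
$$cQ\sqrt N\le|w^*|\le|\gamma|\le2Q\sqrt N,\qquad |w^*|_\infty\le CQ\sqrt{\log N}.\tag{5}$$
In particular, every solution with $G(W)\le Q^2$ has $|W|\le3Q\sqrt N$.

Put $\bar\lambda=Q/\sqrt N$. The vector $\ell$ is Gaussian with covariance $Q^2(YY^{\mathsf T})^{-1}$, whose eigenvalues are of order $\bar\lambda^2$ by (3). The density of $\ell/\bar\lambda$ is thus at most $C^m$ times that of $m$ independent $\mathcal N(0,C)$ variables. It follows that $\prod_\mu(1+2\bar\lambda/\lambda_\mu)^{1/2}$ has conditional mean at most $C^N$. We conclude that whp
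$$|\lambda|\le CQ,\qquad \prod_{\mu\in A}\left(1+\frac{2\bar\lambda}{\lambda_\mu}\right)\le C^N,\qquad \mathbb P(\lambda_\mu\le t\bar\lambda\mid Y)\le Ct\quad(t>0).\tag{6}$$

The next lemma lets us move away from the inactive constraints while prescribing the active stabilities.

**Lemma 2.** *Whp, for every $t\in\mathbb R^M$ there is $u\in\mathbb R^N$ with $X_Au=t_A$, $X_Iu\ge t_I$ and $|u|\le C|t|/\sqrt N$.*

*Proof.* By convex separation, it suffices to show that $|X^{\mathsf T}y|\ge c\sqrt N|y|$ whenever $y_I\ge0$. We first show that
$$|PX_I^{\mathsf T}v|\ge c\sqrt N\quad\text{for all unit vectors }v\ge0,\tag{7}$$
using the division into compressible and incompressible vectors of [19].

For a fixed unit vector $v$, the vector $\sum_{\mu\in I}v_\mu\xi^\mu$ has independent subgaussian coordinates of variance one, and is independent of $P$. By the Hanson–Wright inequality, its projection has norm at least $c\sqrt N$ with probability $1-e^{-cN}$. Choose $\rho$ small, then $\delta$ small, and take a union bound over a $\rho$-net of the unit vectors with at most $\delta N$ non-zero entries. With (3), this proves the bound in (7) for every unit vector within distance $\rho$ of a vector with at most $\delta N$ non-zero entries. That set is invariant under sign changes, so the labels play no role.

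Any other unit vector $v\ge0$ has at least $\rho^2\delta N/2$ entries of size at least $\rho/(2\sqrt N)$. Let $\hat w=w^*/|w^*|$. By (5), the Berry–Esseen theorem and the law of large numbers, there is a constant $\tau>0$ such that whp at most $\rho^2\delta N/4$ inactive patterns have $x^\mu\cdot\hat w\le\tau$. Since all $x^\mu\cdot\hat w$ are non-negative,
$$|PX_I^{\mathsf T}v|\ge\sum_{\mu\in I}v_\mu\,x^\mu\cdot\hat w\ge c\sqrt N .$$
This proves (7).

Now $|X^{\mathsf T}y|\ge|PX_I^{\mathsf T}y_I|\ge c\sqrt N|y_I|$. By (3), also $c\sqrt N|y_A|\le|X^{\mathsf T}y|+C\sqrt N|y_I|$. Together these give the claim. ∎

### B. Integer points near the active constraints

For $L,s>0$, define a Euclidean norm and its dual by
$$\|v\|^2=\frac{|v|^2}{L^2}+\frac{|Yv|^2}{s^2},\qquad \|k\|_*^2=\min_{\theta\in\mathbb R^m}\left(L^2|k-Y^{\mathsf T}\theta|^2+s^2|\theta|^2\right).\tag{8}$$
Fix $0<\varepsilon<(2-\alpha)/4$. We state two estimates here and prove them in the Appendix. The first says that the volume count is accurate up to a factor $C^N$.

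**Proposition 3.** *Let $n=N$ or $n=\lfloor(1-\varepsilon)N\rfloor$, and define the norms (8) on $\mathbb R^n$ using the first $n$ columns of $Y$. Suppose $L\ge1$ and $s=\sqrt N\,L^{-(n-m)/m}\ge1$. Then whp*
$$\#\{z\in\mathbb Z^n:\|z\|\le r\sqrt N\}\le(Cr)^N\quad\text{for all }r\ge1,\qquad \sum_{k\in\mathbb Z^n}e^{-\pi\|k\|_*^2}\le C^N .$$

The second says that the integer points are evenly spread at a slightly larger scale.

**Proposition 4.** *Let $n=\lfloor(1-\varepsilon)N\rfloor$ and $b=(n-m)/m$, and define the norms (8) using all of $Y$. There are constants $K,L_0$ such that, if $L\ge L_0$ and $s=\sqrt N\,L^{-b}\ge1$, then whp*
$$\sum_{k\in\mathbb Z^N}e^{-\pi K^2\|k\|_*^2}\le e^{-N}+\exp\left(CN(e^{-L^2}+e^{-s^2})\right).\tag{9}$$
*If $s=1$, then also whp*
$$\sum_{y\in P\mathbb Z^N}e^{-\pi K^2L^2|y|^2}=1+o(1).\tag{10}$$

### C. The lower bound

Put
$$b_0=\frac{N-m}{m},\qquad L=\min\{Q^{1/(2+b_0)},N^{1/(2b_0)}\},\qquad s=\sqrt N\,L^{-b_0}.$$
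Then $1\le L\le Q$, $1\le s\le\sqrt N$ and $L^2\le\bar\lambda s$. Also $L^2=(1+o(1))g$, because $b_0=(2-\alpha)/\alpha+O(N^{-1/3})$. By (2) and (5), every solution with $G(W)\le L^2$ belongs to
$$\mathcal W=\Big\{W\in\mathbb Z^N:\ |W|\le3Q\sqrt N,\ \ \sum_{\mu\in A}\lambda_\mu|\xi^\mu\cdot W|\le\bar\lambda sN\Big\}.$$
This set depends only on $Y$ and $\ell$.

To count it, round each coordinate of $YW/s$ towards zero. The result is a vector $j\in\mathbb Z^m$ with $\sum_\mu\lambda_\mu|j_\mu|\le\bar\lambda N$. By (6), the number of such vectors is at most
$$e^N\prod_{\mu\in A}\sum_{i\in\mathbb Z}e^{-\lambda_\mu|i|/\bar\lambda}\le e^N\prod_{\mu\in A}\left(1+\frac{2\bar\lambda}{\lambda_\mu}\right)\le C^N .$$
Next cover the possible values of $PW$ by $(CQ/L)^{N-m}$ balls of radius $L\sqrt N$. Let $z$ be the difference of two elements of $\mathcal W$ with the same $j$ and the same ball. Then $|Yz|\le2s\sqrt N$ and $|Pz|\le2L\sqrt N$, and (3) gives $|z-Pz|\le Cs$. So $\|z\|\le C\sqrt N$, and Proposition 3 with $n=N$ yields
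$$|\mathcal W|\le C^N(Q/L)^{N-m}.$$

Given $Y$ and $\ell$, the Gaussian vector $w^*$ falls within distance $\delta L\sqrt N$ of a given point with probability at most $(C\delta L/Q)^{N-m}$. The union bound over $\mathcal W$ is $C^N\delta^{N-m}$, which tends to zero for a small constant $\delta<1$. By (2), whp $G_*\ge\delta^2L^2$. This is the lower bound in Theorem 1.

### D. The upper bound

Let $R\ge1$ and $0\le S\le CR\sqrt N$. Suppose that for every $w\in\mathbb R^N$ there is $W\in\mathbb Z^N$ with
$$|W-w|\le R\sqrt N,\qquad|X_I(W-w)|_\infty\le R\sqrt N,\qquad|X_A(W-w)|_\infty\le S.\tag{11}$$
Take $u$ from Lemma 2, with $t_\mu=S$ on $A$ and $t_\mu=R\sqrt N$ on $I$, so that $|u|\le CR\sqrt N$. Apply (11) to $w=w^*+u$. The resulting $W$ is a solution, and its active stabilities are at most $2S$. By (2) and (6),
$$G(W)\le C\left(R^2+QS/\sqrt N\right).\tag{12}$$
When $S=0$, this argument needs (11) only for $w\in\ker Y$.

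We have two tools for proving (11). The first is Spencer's theorem [20], in the rounding form of [21], made algorithmic in [22].

*Rounding.* Let $Z$ have $N$ columns, at most $2N$ rows, and entries in $[-1,1]$. Let $w$ have at most $n'\le N$ non-integer coordinates. In randomized polynomial time these can be rounded to neighbouring integers, giving $W$ with
$$|Z(W-w)|_\infty\le C\sqrt{n'\log(4N/n')}.\tag{13}$$

This gives (11) with $R=C$ and $S=C\sqrt N$. Hence $G_*\le CQ$, and we may assume that $Q$ exceeds a large constant $Q_0$.

The second tool is Gaussian smoothing [23]. Let $\Lambda$ be a lattice spanning a space $V$, and let $\nu$ be a centred Gaussian measure on $V$. By Poisson summation, the image of $\nu$ on $V/\Lambda$ has density at most $\Sigma=\sum_{y\in\Lambda^*}\hat\nu(y)$ with respect to the uniform measure. So the image of a set $\mathcal K$ has uniform measure at least $\nu(\mathcal K)/\Sigma$. If $\mathcal K$ is convex and its image has measure above $1/2$, then $V=\Lambda+2\mathcal K$, because the images of $\mathcal K$ and $w-\mathcal K$ meet for every $w$.

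Let $b$ and $K$ be as in Proposition 4.

*Zero active stabilities.* Take $s=1$, so that $L=N^{1/(2b)}$. Let $V=\ker Y$ and $\Lambda=\mathbb Z^N\cap V$, whose dual lattice is $P\mathbb Z^N$. Let $\nu$ have density proportional to $e^{-\pi|v|^2/(KL)^2}$. By (10), $\Sigma=1+o(1)$. With $R=CL\sqrt{\log N}$, the set
$$\mathcal K=\{v\in V:\ |v|\le R\sqrt N/2,\ |X_Iv|_\infty\le R\sqrt N/2\}$$
has $\nu(\mathcal K)=1-o(1)$. So (11) holds on $V$ with $S=0$, and
$$G_*\le CN^{1/b}\log N .\tag{14}$$

*Small active stabilities.* Now take $L=Q^{1/(2+b)}$ and $s=\sqrt N L^{-b}$. Then $Qs/\sqrt N=L^2$ and $s\ge\sqrt N/Q$. If $s\le N^\varepsilon$, then $N^{1/b}\le L^{2/(1-2\varepsilon)}$, and (14) gives
$$G_*\le CL^{2/(1-2\varepsilon)}\log Q.\tag{15}$$
We prove (15) also when $s>N^\varepsilon$.

Let $\Lambda=\mathbb Z^N$, and let $\nu$ have density proportional to $e^{-\pi\|v\|^2/K^2}$. Under $\nu$, the variable $k\cdot v$ has variance $K^2\|k\|_*^2/2\pi$. By (8), $\|x^\mu\|_*\le s$ for $\mu\in A$, and $\|x^\mu\|_*\le L\sqrt N$ for every $\mu$. Put $\eta=Q^{-10}$ and $H=C\sqrt{\log Q}$, and let
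$$\mathcal K=\{v:\ |v|\le HL\sqrt N,\ \ |X_Iv|_\infty\le HL\sqrt N,\ \ |X_Av|_\infty\le Hs\}.$$
If the constant in $H$ is large, each of the $M$ slabs has $\nu$-measure at least $1-\eta/100$, and the ball has measure at least $1-e^{-N}$. By Šidák's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\nu(\mathcal K)\ge e^{-\eta N/40}-e^{-N}$. Since $L$ is a positive power of $Q\ge Q_0$, (9) gives $\Sigma\le(1+o(1))e^{\eta N/40}$. The image of $\mathcal K$ in the torus therefore has measure at least $(1-o(1))e^{-\eta N/20}$.

If $\eta N\le1$, this exceeds $1/2$, and $\mathbb R^N=\mathbb Z^N+2\mathcal K$.

If $\eta N>1$, concentration of measure on $[0,1]^N$ shows that the Euclidean $C\sqrt{\eta N}$-neighbourhood of the image has measure above $1/2$. Thus
$$\mathbb R^N=\mathbb Z^N+2\mathcal K+\{u:|u|\le C\sqrt{\eta N}\}.$$
We round such a vector $u$ in two steps, noting that $|u|_1\le CQ^{-5}N$.

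First let $T=\lceil Q^2\rceil$, and apply (13) to $Tu$, with the row $\operatorname{sign}(u)$ appended to $X$. This gives $u'\in T^{-1}\mathbb Z^N$ with
$$|X(u'-u)|_\infty\le C\sqrt N/T,\qquad |u'|_1\le|u|_1+C\sqrt N/T\le CQ^{-5}N,$$
where the last inequality uses $\eta N>1$. So $u'$ has at most $CQ^{-3}N$ non-zero entries. Applying (13) to $u'$ then gives $z\in\mathbb Z^N$ with
$$|z-u|_\infty\le2,\qquad |X(z-u)|_\infty\le C\sqrt N/Q\le Cs .$$

In both cases (11) holds with $R=CHL$ and $S=CHs$. By (12), $G_*\le CL^2\log Q$, which implies (15).

Finally, $b=(2-\alpha-2\varepsilon)/\alpha+o(1)$. As $\varepsilon\to0$, the exponent of $N$ in (14) tends to $\alpha/(2-\alpha)$, and the exponent of $Q$ in (15) tends to $2\alpha/(2+\alpha)$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## IV. Algorithmic results

In Sections IV A and IV B, algorithms read the fields to polynomially many binary digits, and $Q(N)$ is an integer computable in time polynomial in $N$.

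### A. Rounding

**Theorem 2.** *A randomized polynomial-time algorithm whp finds a solution with $G(W)\le CQ$.*

*Proof.* Let $C_1\sqrt N$ be the bound (13) for $n'=N$. By convex quadratic programming, compute a point $w$ of the cone within distance $1$ of $w^*$, and the shortest $u$ with all entries of $Xu$ at least $C_1\sqrt N$. Lemma 2 gives $|u|\le C\sqrt N$. Rounding $w+u$ by (13) produces a solution with $|W-w^*|\le C\sqrt N$. Then $|X_AW|\le CN$ by (3), and the bound follows from (2) and (6). ∎

### B. Arbitrary polynomial-time algorithms

The shortest independent vectors problem (SIVP) asks, given a lattice of dimension $d$, for $d$ linearly independent lattice vectors whose maximum length is least. A standard assumption of lattice cryptography is that no randomized polynomial-time algorithm approximates it within a polynomial factor on all lattices.

**Theorem 3.** *Fix $0<\alpha<2$ and $\delta>0$, and let $1\le Q\le N^B$. Suppose that a randomized polynomial-time algorithm finds, with probability bounded away from zero, a solution with*
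$$G(W)\le QN^{-1/2-\delta}.\tag{16}$$
*Then SIVP can be approximated within a polynomial factor, on every lattice, in randomized polynomial time.*

*If moreover $Q\ge N^\beta$ with $\beta>\beta_c=(2+\alpha)/(4-2\alpha)$, the same conclusion holds when (16) is replaced by the requirement that $W$ be a ground state, or that $G(W)\le N^{\beta-\beta_c-\delta}G_*$.*

We use Ajtai's reduction [24] in the following form, due to Micciancio and Regev [23, Sec. 5]. Let $N$, $R$ and $p$ be polynomially bounded in $d$, with $p\ge d^2\sqrt N R$. Suppose that an efficient algorithm, given a uniform matrix $U\in\mathbb Z_p^{d\times N}$, finds with non-negligible probability a vector
$$z\in\mathbb Z^N,\qquad0<|z|\le R,\qquad Uz\equiv0\pmod p.\tag{17}$$
Then SIVP in dimension $d$ can be efficiently approximated within a polynomial factor in the worst case.

*Proof of Theorem 3.* We may assume $\delta\le1$. Given $d$, put $N=d^{\lceil4/\delta\rceil}$ and $R=3Q\sqrt N$. Let $p$ be the least power of two that is at least $d^2\sqrt NR$.

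Given $U$, write its entries in base two. This produces a uniform $0/1$ matrix $F$ with $d\log_2p$ rows. Draw a uniform $\chi\in\{-1,1\}^N$. Form the pattern $\chi$ and, for each row $j$ of $F$, the pattern with entries $\chi_i(1-2F_{ji})$. These patterns are independent and uniform, and there are at most $N^{\delta/3}$ of them for large $d$. If $W$ is orthogonal to all of them, then $z_i=\chi_iW_i$ satisfies $\sum_iz_i=0$ and $Fz=0$. Hence $Uz\equiv0\pmod p$.

Draw $A$ as in Section III A, and place these patterns at uniformly random distinct positions in $A$. Fill the other positions with fresh patterns, draw $\gamma$, and compute the labels by steps 2 and 3. This is rational linear algebra, and polynomially many digits of $\gamma$ determine all the signs whp. Run the assumed algorithm on the resulting instance. By Lemma 1, it succeeds with probability bounded away from zero.

Whatever the special positions are, the pattern matrix is uniform. So, given $A$, the positions are independent of the instance and of the output $W$.

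Suppose $W$ is a solution satisfying (16). By (2),
$$\sum_{\mu\in A}\lambda_\mu\,x^\mu\cdot W\le\bar\lambda N^{1-\delta}.$$
The stabilities are non-negative integers. So at most $N^{1-\delta/2}$ active patterns have both non-zero stability and $\lambda_\mu\ge\bar\lambda N^{-\delta/2}$. By (6), the expected number of active patterns with a smaller multiplier is at most $CN^{1-\delta/2}$. The probability that the algorithm succeeds while some special pattern has non-zero stability is therefore at most
$$CN^{\delta/3}N^{-\delta/2}+o(1)=o(1).$$
By (5), whp a successful output has $|W|\le R$. It is also non-zero, since $G(0)=|w^*|^2/N\ge cQ^2$. We have solved (17) with probability bounded away from zero, which proves the first assertion.

For the second, note that $\alpha/(2-\alpha)=\beta_c-1/2$. By Theorem 1, whp $G_*\le N^{\beta_c-1/2+\delta'}$ for any fixed $\delta'>0$. Either replacement requirement thus implies (16), with some positive exponent in place of $\delta$. ∎

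Under the lattice assumption, it follows that reinforced Max-Sum finds the ground state in this regime only with a probability that is not bounded away from zero. This holds for every efficiently computable reinforcement schedule that stops after polynomially many sweeps.

### C. Stable algorithms

We now let $Q$ be independent of $N$, so that the weights use a bounded number of bits on average. Here an algorithm is any measurable map from the instance and an independent seed to $\mathbb Z^N$, with no limit on its running time.

Let $\gamma'$ be an independent copy of $\gamma$. We call an algorithm *stable* if for every $\eta>0$ there is $\rho\in[0,1)$, independent of $N$, with the following property. Replacing $\gamma$ by $\rho\gamma+\sqrt{1-\rho^2}\,\gamma'$, with the patterns, labels and seed unchanged, whp alters at most $\eta N$ output weights. We do not claim that Max-Sum belongs to this class.

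**Theorem 4.** *There are $c,Q_0>0$, depending only on $\alpha$, such that for every fixed $Q\ge Q_0$, a stable algorithm finds a solution with $G(W)\le cQ/\log Q$ with probability $o(1)$.*

The proof is an overlap-gap argument. It adapts the sequential construction of Wein [25] and the positive-correlation argument of Huang and Sellke [26].

*Proof.* Put $h=\lceil\log Q\rceil$, $\eta=h^{-2}$ and $\zeta=c_1/h$, with $c_1$ a small constant. Call $W\in\mathbb Z^N$ *tight* if $|W|\le3Q\sqrt N$ and at least $\alpha N/10$ patterns have $|\xi^\mu\cdot W|\le\zeta\sqrt N$. This notion does not involve $\gamma$. By the product bound in (6), at least $m/2$ multipliers exceed a constant multiple of $\bar\lambda$. So by (2), if $c$ is small compared with $c_1$, whp every solution with $G(W)\le cQ/\log Q$ is tight.

A *ladder* is a sequence $W^0,\dots,W^h$ of tight vectors for which the sets $V_j=\bigcup_{i\le j}\operatorname{supp}(W^i-W^0)$ satisfy
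$$\eta N\le|V_j\setminus V_{j-1}|\le2\eta N\qquad(1\le j\le h).$$
We show that whp there is no ladder.

There are at most $(CQ)^N$ choices of $W^0$, and $2^N$ choices of $V_h$. Since $|V_h|\le2N/h$, each later vector has at most $(CQ\sqrt h)^{2N/h+1}$ choices. The sets $J_\mu=\{j:|\xi^\mu\cdot W^j|\le\zeta\sqrt N\}$ can be prescribed in $2^{(h+1)M}$ ways. As $Q\le e^h$, the total is at most $C^{hN}$.

Fix these choices and a pattern $\mu$ with $J_\mu$ non-empty, and let $j_0=\min J_\mu$. Every other $j\in J_\mu$ requires $|\xi^\mu\cdot(W^j-W^{j_0})|\le2\zeta\sqrt N$. This difference is supported in $V_j$, and has non-zero integer entries on $V_j\setminus V_{j-1}$. Reveal $\xi^\mu$ on $V_1,V_2,\dots$ in turn. By the Erdős–Littlewood–Offord inequality, each requirement has conditional probability at most
$$C(\zeta\sqrt N+1)/\sqrt{\eta N}\le Cc_1 .$$
Over all patterns there are at least $(h+1)\alpha N/10-M\ge h\alpha N/20$ requirements, if $Q_0$ is large. The expected number of ladders is at most $C^{hN}(Cc_1)^{h\alpha N/20}$, which tends to zero for small $c_1$.

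Now consider a sequence of tight vectors in which consecutive terms differ in at most $\eta N$ coordinates. If there is no ladder, its first and last terms differ in at most $3N/h$ coordinates. Otherwise, let $W^0$ be the first term. Let $W^j$ be the first term after $W^{j-1}$ that differs from $W^0$ in at least $\eta N$ coordinates outside $V_{j-1}$. The last term qualifies at each step $j\le h$, and minimality gives $|V_j\setminus V_{j-1}|\le2\eta N$. This would be a ladder.

Take $\rho$ from the definition of stability. Let $\gamma^{(0)},\dots,\gamma^{(T)}$ be the stationary Gaussian Markov chain with one-step correlation $\rho$, where $T$ is a large constant. Fix the patterns, labels and seed. Let $f$ be the indicator of the fields on which the algorithm succeeds, and let $p=\mathbb Ef$. The transition operator $\mathcal T$ is positive semidefinite and fixes constants, so $\langle f,\mathcal Tf\rangle\ge p^2$. For $p>0$, Jensen's inequality for the spectral measure of $f\mathcal Tf$ bounds the probability of $T+1$ successes from below:
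$$\langle f,(f\mathcal Tf)^Tf\rangle\ge p\left(\langle f,\mathcal Tf\rangle/p\right)^T\ge p^{T+1}.$$

Suppose the overall success probability stays bounded away from zero along a subsequence. Averaging the last bound, so does the probability that all $T+1$ runs succeed. On that event, outside a set of probability $o(1)$, the first and last outputs $W$ and $W'$ differ in at most $3N/h$ coordinates. Whp, every such set of coordinates carries at most $CQ^2N(\log h)/h$ of $|\gamma^{(T)}|^2$. Therefore
$$\gamma^{(T)}\cdot(W'-W)\le CQ^2N\sqrt{(\log h)/h}.\tag{18}$$

Let $w^*$ be the continuous optimum of the last instance. Since $w^*$ is orthogonal to $w^*-\gamma^{(T)}$, (1) and (5) give
$$2\gamma^{(T)}\cdot W'\ge|w^*|^2-NG(W')\ge c_2Q^2N,$$
with $c_2>0$ depending only on $\alpha$. Also $\gamma^{(T)}-\rho^T\gamma^{(0)}$ is independent of $W$, so
$$\gamma^{(T)}\cdot W\le6\rho^TQ^2N+o(N).$$
For large $Q_0$ and $T$, these two bounds contradict (18). ∎

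## V. Conclusions

For the integer perceptron with an $l_2$ prior and Gaussian fields, the best discrete network is much closer to the continuous optimum than the rounding bound suggests. For large fixed $Q$, the relative excess decays with exponent $4/(2+\alpha)$. Stable algorithms cannot achieve an exponent larger than $1$. When $Q\ge N^\beta$ with $\beta>\beta_c$, which needs only $O(\log N)$ bits per synapse, reaching the ground state on random instances is as hard as worst-case lattice problems. The model imposes no two-sided constraint. The optimization itself drives the active stabilities to zero.

Three limitations remain. A factor $N^{1/2+\delta}$ separates Theorems 2 and 3. For $Q\le N^{\beta_c}$ we have not shown that the ground state is hard for unrestricted algorithms. Finally, the proofs use the quadratic prior and many synaptic states, so they do not cover the binary and ternary cases simulated in [7].

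## Appendix: Details of the lattice estimates

### 1. Proof of Proposition 3

For $z\in\mathbb Z^n$, let $\rho(z)=\max_t\mathbb P(\xi\cdot z=t)$, with $\xi$ a uniform sign vector. A proper symmetric progression of rank $r$ is the injective image of a box $\prod_{i\le r}\{-a_i,\dots,a_i\}$ under a linear map. We use the inverse Littlewood–Offord theorem of Nguyen and Vu [27, Theorem 2.5]:

*Fix $C_0$. If $\rho(z)\ge n^{-C_0}$ and $\sqrt n\le n'\le n$, then all but at most $n'$ coordinates of $z$ lie in a proper symmetric progression of rank $r=O(1)$ and size $O(\rho(z)^{-1}n'^{-r/2})$. The implied constants depend only on $C_0$.*

The hypotheses of the proposition imply $L\le N^C$. We claim that, for $1\le h\le L$,
$$\#\{z\in\mathbb Z^n:\ |z|\le L\sqrt N,\ \rho(z)\ge1/(h\sqrt N)\}\le(Ch)^n.\tag{19}$$

Apply the theorem with $n'=\lceil2^{-j}n\rceil$, for $j=1,\dots,J=\lfloor\frac12\log_2n\rfloor$. The $j$th progression has size at most $C2^{j/2}h$. This includes rank zero, where the size is one. Give each coordinate the first level $j$ whose progression contains its value, or level $J+1$ if there is none. At most $\lceil2^{1-j}n\rceil$ coordinates have level $j$, so the levels sum to at most $Cn$. Record the following data.

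- The level of each coordinate: at most $C^n$ possibilities.
- The rank and side lengths of each progression: $N^{O(J)}$ possibilities.
- For each coordinate of level at most $J$, its point in the corresponding box: at most $(Ch)^n$ possibilities in all.
- For each such level, the positions and values of $O(1)$ coordinates whose box points span all the box points used at that level: $N^{O(J)}$ possibilities.
- The values of the coordinates of level $J+1$: $N^{O(\sqrt n)}$ possibilities.

Within a level, the value is a linear function of the box point. So these data determine $z$, which proves (19).

Since $s\ge1$, there are at most $C^Ns^m$ integer vectors of length at most $s\sqrt N$ in $\mathbb R^m$. Hence
$$\mathbb P(|Yz|\le s\sqrt N)\le C^N(s\rho(z))^m.$$
We sum over $|z|\le L\sqrt N$. By (19), the vectors with $\rho(z)\ge1/\sqrt N$ contribute at most $C^N$. For $1\le h\le L$, those with $1/(h\sqrt N)\le\rho(z)\le2/(h\sqrt N)$ contribute at most
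$$C^Nh^{n-m}(s/\sqrt N)^m\le C^NL^{n-m}(s/\sqrt N)^m=C^N,$$
and $O(\log N)$ such classes suffice. The vectors with $\rho(z)<1/(L\sqrt N)$ number at most $(CL)^n$ and obey the same bound. By Markov's inequality, whp at most $C^N$ integer vectors have $\|z\|\le\sqrt N$.

Taking differences, every ball of radius $\sqrt N/2$ in this norm contains at most $C^N$ integer vectors. A ball of radius $r\sqrt N$ is covered by $(Cr)^n$ such balls. This proves the first assertion, and summing over shells gives $\sum_ze^{-\pi\|z\|^2}\le C^N$.

By Poisson summation,
$$\sum_ke^{-\pi\|k\|_*^2}=\det\left(L^{-2}\mathrm{Id}+s^{-2}Y^{\mathsf T}Y\right)^{1/2}\sum_ze^{-\pi\|z\|^2}.$$
By (3), the determinant factor is at most $L^{-(n-m)}(C\sqrt N/s)^m\le C^N$. This proves the second assertion. ∎

### 2. Random sums that are often close to an integer

The next lemma uses the level-set method of Halász [28]. Its constants do not depend on the dimension.

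**Lemma 5.** *For all $p,\eta\in(0,1)$ there are $\omega>0$ and an integer $D_0$ with the following property. Let $\theta\in\mathbb R^m$, and let $x$ be uniform in $\{-1,1\}^m$. If $\mathbb P(\operatorname{dist}(x\cdot\theta,\mathbb Z)\le\omega)\ge p$, then $\operatorname{dist}(D\theta,\mathbb Z^m)\le\eta$ for some integer $1\le D\le D_0$.*

*Proof.* Let $J$ be a large integer, chosen last, and put $\omega=1/(6J)$. The function $d(j)=\operatorname{dist}(2j\theta,\mathbb Z^m)$ is even and subadditive, and
$$|\mathbb E\,e^{2\pi ijx\cdot\theta}|=\prod_\mu|\cos2\pi j\theta_\mu|\le e^{-2d(j)^2}.$$
The non-negative function $|J^{-1}\sum_{j=1}^Je^{2\pi ijy}|^2$ is at least $1/4$ when $\operatorname{dist}(y,\mathbb Z)\le\omega$. Taking its expectation at $y=x\cdot\theta$ gives
$$\frac p4\le\frac2J\sum_{0\le j<J}e^{-2d(j)^2}.$$
Define $r>0$ by $e^{-2r^2}=p/16$. Then $S=\{0\le j<J:d(j)\le r\}$ has at least $pJ/16$ elements.

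Let $h=\lceil32/p\rceil$ and $J'=\lfloor J/h\rfloor$. For $1\le j\le J'$, the $h+1$ sets $S,S+j,\dots,S+hj$ lie in $[0,2J)$, so two of them meet. Thus $d(tj)\le2r$ for some $1\le t\le h$. With $\phi=2\,h!\,\theta$ and $R=2r\,h!$, it follows that
$$\operatorname{dist}(j\phi,\mathbb Z^m)\le R\qquad(1\le j\le J').$$

For real $y$, the average of $\operatorname{dist}(jy,\mathbb Z)^2$ over $1\le j\le J'$ is at least $c\min\{1,J'^2\operatorname{dist}(y,\mathbb Z)^2\}$. So at most $CR^2$ coordinates of $\phi$ are farther than $1/J'$ from $\mathbb Z$. The other coordinates together are within Euclidean distance $CR/J'$ of an integer vector.

By Dirichlet's theorem, some positive integer $t\le T(R,\eta)$ brings the exceptional coordinates of $t\phi$ within distance $\eta/2$ of an integer vector. Choose $J$ so that $CTR/J'\le\eta/2$. Then $D=2\,h!\,t$ works. ∎

### 3. Proof of Proposition 4

We first show that whp every $k\in\mathbb Z^N$ with $\|k\|_*\le\sqrt N$ has a representation
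$$Dk=k'+Y^{\mathsf T}t,\qquad|k'|\le C|Pk|,\qquad s|t|\le C\|k\|_*,\tag{20}$$
where $k'\in\mathbb Z^N$, $t\in\mathbb Z^m$, and $1\le D\le D_0$ for a constant $D_0$.

Let $Y_0$ consist of the first $n$ columns of $Y$. By Proposition 3, whp at most $C_2^N$ vectors $k_0\in\mathbb Z^n$ have dual norm at most $\sqrt N$ with respect to $Y_0$. For each of them, let $\theta(k_0)$ be the minimizer in (8). This list depends only on $Y_0$.

Choose $p$ so that $2C_2\,p^{\varepsilon/2}\le e^{-1}$. Choose $\eta$ small in terms of $\kappa$ and the constants in (3). Take $\omega$ and $D_0$ from Lemma 5, and finally take $L_0$ large.

Suppose that a listed vector $\theta_0$ fails the hypothesis of Lemma 5. The probability that at least half of the remaining $N-n$ columns $x$ satisfy $\operatorname{dist}(x\cdot\theta_0,\mathbb Z)\le\omega$ is at most $2^Np^{\varepsilon N/2}$. By the choice of $p$, whp this happens for no such listed vector.

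Now let $\|k\|_*\le\sqrt N$, with minimizer $\theta$. The first $n$ coordinates of $k$ form one of the vectors $k_0$. Put $\theta_0=\theta(k_0)$. Then $|Y_0^{\mathsf T}(\theta-\theta_0)|\le2\sqrt N/L$. The singular value bounds for $Y_0$ and $Y$ give
$$|\theta-\theta_0|\le C/L,\qquad|k-Y^{\mathsf T}\theta_0|\le C\sqrt N/L .$$
So at least half of the remaining columns have $\operatorname{dist}(x\cdot\theta_0,\mathbb Z)\le C/L\le\omega$. Hence $\theta_0$ satisfies the hypothesis of Lemma 5, and $\operatorname{dist}(D\theta,\mathbb Z^m)\le2\eta$ for some $D\le D_0$.

Let $t$ be an integer vector nearest to $D\theta$, and put $k'=Dk-Y^{\mathsf T}t$. Then $|t|\le2D|\theta|$, which gives the last bound in (20). Moreover
$$|k'|\le D\sqrt N/L+C\eta\sqrt N\le\sqrt{\kappa N}.$$
The integer vector $k'$ therefore has at most $\kappa N$ non-zero entries. By (4), $|k'|\le C|Pk'|=CD|Pk|$. This proves (20).

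*Proof of (9).* Apply Proposition 3 to all $N$ columns, with the same $s$. The corresponding value of $L$ is no larger than ours, and the dual norm increases with $L$. So $\sum_ke^{-\pi\|k\|_*^2}\le C^N$. For large $K$, the terms of (9) with $\|k\|_*>\sqrt N$ thus sum to at most $C^Ne^{-\pi(K^2-1)N}\le e^{-N}$.

For the other terms, (20) and the inequality $L|Pk|\le\|k\|_*$ give
$$\pi K^2\|k\|_*^2\ge L^2|k'|^2+s^2|t|^2$$
when $K$ is large. The triple $(D,k',t)$ determines $k$, and $(k',t)\ne0$ if $k\ne0$. These terms therefore sum to at most
$$1+D_0\left[(1+3e^{-L^2})^N(1+3e^{-s^2})^m-1\right]\le\exp\left(3D_0N(e^{-L^2}+e^{-s^2})\right).$$

*Proof of (10).* Let $s=1$ and $y\in P\mathbb Z^N$. Write $y=k-Y^{\mathsf T}\theta$ with $k\in\mathbb Z^N$. After subtracting an integer combination of the rows of $Y$ from $k$, we may assume $|\theta|_\infty\le1/2$. Then
$$\|k\|_*^2\le L^2|y|^2+m/4.$$
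Distinct $y$ give distinct $k$, so $\sum_ye^{-\pi L^2|y|^2}\le C^N$. For large $K$, the terms of (10) with $L|y|>\sqrt N/2$ sum to at most $e^{-N}$.

For the other terms $\|k\|_*\le\sqrt N$, and (20) gives $Dy=Pk'$ with $|k'|\le C|y|$. The pair $(D,k')$ determines $y$. These terms therefore sum to at most
$$1+D_0\left[(1+3e^{-L^2})^N-1\right]=1+o(1),$$
because $L=N^{1/(2b)}$ is a positive power of $N$. ∎
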